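\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Tight Complexity and Optimal Acceleration of Primal-Dual Bundle Methods with Arbitrary Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bundle dual ascent (BDA) and the bundle method of multipliers (BMM) take proximal steps on cutting-plane models and accept every step. They tolerate large step-sizes in experiments, but their published guarantees require small ones. We study what large steps cost on convex problems with a bounded domain, assuming neither strong convexity nor smoothness. When only the primal step-size is unrestricted, we determine the worst-case complexity up to an absolute constant, as a function of the step-size and for every H\"older exponent $\nu\in[0,1]$. Its order is $\eps^{-(3-\nu)/(1+\nu)}$, and no constant step-size makes the cutting-plane model faster in order than a single cut. When both step-sizes are unrestricted, BDA and BMM still converge at a polynomial rate, but they provably lose the $O(1/k)$ rate on smooth problems. We then give an accelerated variant that attains the optimal order for every positive value of its parameters, without line search, descent test or restart. All upper bounds are independent of the dimension and need only $1+\log_2k$ cuts at iteration $k$.
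\end{abstract}

\section{Introduction}

We consider the convex program
\begin{equation}\label{problem}
\underset{x\in\R^n}{\operatorname{minimize}}\quad F(x)=f(x)+h(x)\qquad\text{subject to}\quad Ax=b .
\end{equation}
Here $A\in\R^{m\times n}$ and $b\in\R^m$. The function $f$ is accessed through values and subgradients, while $h$ is simple enough to be kept in the subproblems.

Dual ascent and the method of multipliers \cite{rock} solve \eqref{problem} by gradient steps on a dual function. Zheng, Liu and Wu \cite{zlw} replaced the linear approximations in these methods and their linearized versions by bundle models, obtaining BDA and BMM. They had two aims: faster convergence and less sensitivity to the step-sizes. Their experiments support both. Their theorems, however, restrict the step-sizes and give the same bounds for one cut as for many. The same gap appears in the decentralized version \cite{extra}, and robustness to the step-size also motivates the momentum version \cite{apbm}.

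The established explanations of this robustness rely on devices that BDA and BMM do not have. Proximal bundle methods work with any proximal parameter because a test rejects poor trial points \cite{kiwiel00,diaz,liang,liao,lin}. Level methods maintain a target value \cite{lnn,lan}. Other primal-dual methods change the step-size by line search or from curvature estimates \cite{malitsky,lanli}. Truncated models need a good lower bound on the objective \cite{asi}. This leaves open what the cuts achieve by themselves.

We answer this question for problems whose domain has diameter at most $D$ and whose subgradients are $\nu$-H\"older continuous with constant $\beta$. Let $1/c_p$ and $1/c_d$ be the primal and dual step-sizes, and put
\begin{equation}\label{betaeps}
\beta_\eps=\beta^{\frac2{1+\nu}}\eps^{-\frac{1-\nu}{1+\nu}} .
\end{equation}
Our contributions are the following.
\begin{enumerate}[1)]
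\item \emph{The exact cost of one large step.} We bound the complexity when either step-size is arbitrary (Theorem \ref{thm:one}). For the primal step we prove a matching lower bound (Theorem \ref{thm:lower}). Already for $A=0$, the worst-case number of iterations needed by the cutting-plane model to reach a small error $\eps$ is
\begin{equation}\label{tight}
\Theta\Big(\Big(c_p+\frac{\beta_\eps^2}{c_p}\Big)\frac{D^2}{\eps}\Big).
\end{equation}
Thus the cuts remove the step-size restriction, but they do not accelerate the method.
\item \emph{Two large steps cost more.} BDA and BMM converge at a polynomial rate for all $c_p,c_d>0$ (Theorem \ref{thm:two}). In particular, BDA does not need strong convexity. However, their worst-case error on smooth problems can be of order at least $k^{-1/2}$ (Theorem \ref{thm:sep}).
\item \emph{Optimal order for all parameters.} For smooth $f$, we give an accelerated variant of BDA whose error is at most $C_0/k^2+C_1/k$ for all positive parameter values. Only $C_0$ depends on $\beta$, and only $C_1$ depends on $A$ (Theorem \ref{thm:acc}). Its step-sizes are fixed in advance, and it accepts every step.
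\end{enumerate}

For $A=0$, BDA and BMM reduce to the proximal cutting-plane method, whose asymptotic behaviour is discussed in \cite[Sec.~5.3]{bertsekas}. Gradient methods with memory \cite{florea} use such models with steps controlled by the smoothness constant. Ouorou \cite{ouorou} studied an accelerated version without null steps, whose analysis involves the accumulated model errors. The bounds closest to \eqref{tight} are those of Liao and Zheng \cite{liao}. For a fixed proximal parameter, they obtain $O(\eps^{-(3-\nu)/(1+\nu)})$ with the classical descent test and $O(\eps^{-2/(1+\nu)})$ with a test on the model error. By \eqref{tight}, on a bounded domain the first order needs no test, whereas for $\nu<1$ the second is lost when the test is removed.

Section \ref{sec:alg} describes the algorithms. Sections \ref{sec:conv} and \ref{sec:lower} state the upper and lower bounds, and Section \ref{sec:end} concludes. Proofs are in the appendices.

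\textbf{Notation and Definition.} Vector norms are Euclidean, $\|A\|$ is the operator norm, and $e_j$ denotes a coordinate vector. We write $\nabla f(x)$ for the subgradient returned by the oracle. We put $X=\operatorname{dom}h$ and $r(x)=Ax-b$, and denote a solution and the optimal value of \eqref{problem} by $x^\star$ and $F^\star$. For $\rho,V\ge0$, define
\[
L_\rho(x,v)=F(x)+\ip{v}{r(x)}+\tfrac\rho2\|r(x)\|^2,\qquad E_V(x)=F(x)-F^\star+V\|r(x)\| .
\]
If $v^\star$ is a Lagrange multiplier and $V\ge2\|v^\star\|$, then $E_V(x)$ bounds both $|F(x)-F^\star|$ and $\frac V2\|r(x)\|$.

\section{Algorithm Development}\label{sec:alg}

\subsection{Preliminaries: BDA, BMM, and aggregate cuts}

Starting from $x^1\in X$ and $v^1\in\R^m$, the methods of \cite{zlw} compute
\begin{align}
x^{k+1}&=\argmin_x\ \hat f^k(x)+h(x)+\ip{v^k}{r(x)}+\tfrac\rho2\|r(x)\|^2+\tfrac{c_p}2\|x-x^k\|^2,\label{primal}\\
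v^{k+1}&=\argmax_v\ \hat q^k(v)-\tfrac{c_d}2\|v-v^k\|^2 .\label{dual}
\end{align}
This is BDA if $\rho=0$ and BMM if $\rho>0$. We use the following models.
\begin{itemize}
\item Let $C^t(x)=f(x^t)+\ip{\nabla f(x^t)}{x-x^t}$. The primal model $\hat f^k$ is the maximum of $C^k$ and finitely many convex combinations of $C^1,\dots,C^k$.
\item The dual model $\hat q^k$ is the minimum of $L_\rho(x^{k+1},\cdot)$ and finitely many convex combinations of the cuts $L_\rho(x^t,\cdot)$, $1\le t\le k+1$.
\end{itemize}
The variant BMM-P has $\hat q^k=L_\rho(x^{k+1},\cdot)$ and $c_d=1/\rho$, which is the ordinary multiplier update. The variants BDA-D and BMM-D have an \emph{exact primal step}, meaning $\hat f^k=f$ and $c_p=0$.

By the optimality conditions, some convex combination $\ell^k$ of the pieces of $\hat f^k$ active at $x^{k+1}$ can replace $\hat f^k$ in \eqref{primal} without changing the minimizer. This is Kiwiel's \emph{aggregate cut} \cite{kiwiel83}. For an exact primal step we put $\ell^k=f$. Likewise, \eqref{dual} has an aggregate cut $T^k=\sum_t\lambda_{kt}L_\rho(x^t,\cdot)$. The point $\tilde x^k=\sum_t\lambda_{kt}x^t$ satisfies
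\begin{equation}\label{recover}
T^k(v)\ge L_0(\tilde x^k,v)\ \text{ for all }v,\qquad c_d(v^{k+1}-v^k)=r(\tilde x^k).
\end{equation}
For a power of two $N$, let $I_N=\{N,\dots,2N-1\}$. The output after iteration $2N-1$ is
\[
\bar x^N=\frac1N\sum_{k\in I_N}\tilde x^k .
\]

\subsection{Models with memory}

A \emph{block} is a set $B=\{iw,\dots,(i+1)w-1\}$, where $i\ge1$ is an integer and $w\in\{1,2,4,\dots\}$. Its successor is $B^+=B+w$. We write $\ell_B$ and $T_B$ for the averages of $\ell^k$ and $T^k$ over $k\in B$.

\begin{definition}
The primal model \emph{has memory} if $\hat f^k\ge\ell_B$ for every block $B$ and every $k\in B^+$. The dual model has memory if $\hat q^k\le T_B$ for all such $B$ and $k$.
\end{definition}

There are two natural candidates on each side. Neither uses any problem constant.
\begin{itemize}
\item The \emph{full cutting-plane model} keeps all cuts. It has memory because $\ell_B$ and $T_B$ are convex combinations of them.
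\item The \emph{dyadic model} keeps only the newest cut and the averages required by the definition. At iteration $k$ there is one average for each power of two $w\le k/2$, so the model has $1+\lfloor\log_2k\rfloor$ pieces. When a block is completed, its average is the mean of the averages of its two halves. The first is in the current bundle and the second has just been formed. Each dual piece is stored with the corresponding combination of primal points.
\end{itemize}
The subproblems are those of \cite[Sec.~2.2.2]{zlw}. With the dyadic model, their duals are posed on a simplex of dimension $O(\log k)$.

\subsection{An accelerated algorithm}

In \eqref{primal}, a change of multiplier tilts every stored cut. To avoid this, we attach to each cut the multiplier available when it was created, as in level methods for saddle-point problems \cite{lnn}. We combine these cuts with averaging and a decreasing dual regularization, following \cite{nesterov05,tran}.

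Choose any $c_0,c_p,c_d>0$. Put $\alpha_k=3/(k+2)$, and $c^k=c_p+c_0/N$ for $k\in I_N$. From $z^1=x^1\in X$, \emph{accelerated bundle dual ascent} (\textbf{ABDA}) computes
\begin{equation}\label{abda}
\begin{aligned}
y^k&=(1-\alpha_k)z^k+\alpha_kx^k,\qquad v^k=\tfrac k{c_d}\,r(y^k),\\
C^k(x)&=f(y^k)+\ip{\nabla f(y^k)}{x-y^k}+\ip{v^k}{r(x)},\\
x^{k+1}&=\argmin_x\ \hat f^k(x)+h(x)+\tfrac{c^k}2\|x-x^k\|^2,\\
z^{k+1}&=(1-\alpha_k)z^k+\alpha_kx^{k+1}.
\end{aligned}
\end{equation}
The model $\hat f^k$, its aggregates and the notion of memory are defined as above, using these cuts $C^k$. An iteration needs one oracle call for $f$, one product with each of $A$ and $A^T$, and one subproblem.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Assumptions and assisting lemmas}

\begin{assumption}\label{as:prob}
The following conditions hold.
\begin{enumerate}[(a)]
\item $h$ is proper, closed and convex. Its domain $X$ is compact with diameter at most $D$, and $h$ is bounded on $X$.
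\item $f:\R^n\to\R$ is convex, and $\|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|^\nu$ on $X$ for some $\beta>0$ and $\nu\in[0,1]$.
\item Some $x\in X$ satisfies $Ax=b$.
\end{enumerate}
\end{assumption}

Every convex $f:\R^n\to\R$ satisfies (b) with $\nu=0$. Boundedness of $X$ is not assumed in \cite{zlw}. Remark \ref{rem:diam} shows that it cannot simply be dropped when the steps are large. The next assumption says that $b$ lies in the relative interior of $AX$. ABDA does not need it.

\begin{assumption}\label{as:slater}
Let $\mathcal V$ be the span of $r(X)$. For some $\sigma>0$, the set $r(X)$ contains every vector of $\mathcal V$ with norm at most $\sigma$. Moreover, $v^1\in\mathcal V$.
\end{assumption}

Put $R=\max_X\|r\|$ and $\Omega=\sup_XF-\inf_XF+\beta D^{1+\nu}$. For the iterates of \eqref{primal}--\eqref{dual}, define
\[
\delta^k=f(x^{k+1})-\hat f^k(x^{k+1}),\qquad s_p^k=\tfrac{c_p}2\|x^{k+1}-x^k\|^2,\qquad s_d^k=\tfrac{c_d}2\|v^{k+1}-v^k\|^2 .
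\]
As in \cite{nesterov15}, H\"older continuity and Young's inequality give, for every $\eps>0$,
\begin{equation}\label{holder}
0\le\delta^k\le\tfrac\beta{1+\nu}\|x^{k+1}-x^k\|^{1+\nu}\le\tfrac{\beta_\eps}2\|x^{k+1}-x^k\|^2+\tfrac\eps2 .
\end{equation}

The first two lemmas concern \eqref{primal}--\eqref{dual} under Assumptions \ref{as:prob}--\ref{as:slater}. They do not require memory.

\begin{lemma}\label{lem:bounded}
Let $V=\|v^1\|+4V_0$, where $V_0=(\Omega+\rho\sigma^2/2+c_pD^2/2+R^2/c_d)/\sigma$. If $\mathcal V=\{0\}$, let $V=0$ instead. Then $\|v^k\|\le V$ for all $k$. Moreover, problem \eqref{problem} and each problem $\min\{\ell_B(x)+h(x):r(x)=0\}$ have Lagrange multipliers $v^\star$ and $v_B^\star$ of norm at most $V/2$.
\end{lemma}
\begin{proof} See Appendix \ref{app:bounded}. \end{proof}

For BDA and BMM we fix this $V$ and put
\begin{gather*}
\Gamma=\tfrac12c_pD^2+2c_dV^2,\\
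\xi^k=\big(\delta^k-s_p^k\big)+\Big(\ip{v^{k+1}-v^k}{r(x^{k+1})}-\tfrac\rho2\|r(x^{k+1})\|^2-s_d^k\Big).
\end{gather*}

\begin{lemma}\label{lem:basic}
For every block $B$, every $u\in X$ with $r(u)=0$, and every $v$ with $\|v\|\le V$,
\begin{equation}\label{basic}
|B|\big(T_B(v)-\ell_B(u)-h(u)\big)\le\Gamma+\sum_{k\in B}\xi^k .
\end{equation}
In particular,
\begin{equation}\label{gap}
E_V(\bar x^N)\le\Delta_N:=\frac1N\Big(\Gamma+\sum_{k\in I_N}\xi^k\Big).
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:basic}. \end{proof}

The classical step-size conditions serve to make $\xi^k\le0$. We bound the total squared movement instead. If the iterates move a great deal during a block, its average cut certifies a better bound on $F^\star$ than the previous one did. These bounds cannot pass $F^\star$, which limits the movement. Related arguments appear for level methods \cite{lnn} and for the Polyak step with an unknown optimal value \cite{hazan}. In the next lemma, $e(B)$ plays the role of the error in the bound certified by $B$.

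\begin{lemma}\label{lem:memory}
Let $N\ge2$ be a power of two, let $G>0$, and let $s^k\in[0,G]$ for $k\in I_N$. Suppose that numbers $e(B)\ge0$ satisfy
\begin{equation}\label{chain}
\sum_{k\in B'}s^k\le G+|B'|\big(e(B)-e(B')\big)
\end{equation}
for all blocks $B,B'$ with $B'\subseteq B^+\cap I_N$. Then
\[
\sum_{k\in I_N}s^k\le2G+3\sqrt{NG\,e(I_{N/2})}.
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:memory}. \end{proof}

\subsection{Convergence of BDA and BMM}

\begin{theorem}[One arbitrary step-size]\label{thm:one}
Suppose that Assumptions \ref{as:prob}--\ref{as:slater} hold, and let $\eps>0$. Consider either of the following cases.
\begin{enumerate}[(a)]
\item The primal model has memory and $c_p>0$ is arbitrary. The dual model is $L_\rho(x^{k+1},\cdot)$, with $\rho>0$ and $c_d\ge1/\rho$. Put $\tau=\beta_\eps/c_p$.
\item The dual model has memory, and $c_d>0$ and $\rho\ge0$ are arbitrary. The primal step is exact, or else $\nu=1$ and $c_p\ge\beta$. Put $\tau=\min\{1/\rho,R^2/\eps\}/c_d$, where $1/0=\infty$.
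\end{enumerate}
Then, for every power of two $N$,
\[
E_V(\bar x^N)\le\frac{20(1+\tau^2)\Gamma}{N}+\eps .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:one}. \end{proof}

\begin{remark}\label{rem:one}
The algorithms do not use $\eps$, so it can be optimized afterwards. BMM-P converges at the rate $N^{-(1+\nu)/(3-\nu)}$ for every $c_p$, which is $1/N$ for smooth $f$. For every $c_d$, BMM-D converges at the rate $1/N$ and BDA-D at the rate $N^{-1/3}$. If $A=0$ and $b=0$, the dual update has no effect on the primal iterates and $\Gamma=c_pD^2/2$. Case (a) then gives the upper bound in \eqref{tight} for $\eps\le c_pD^2$.
\end{remark}

\begin{theorem}[Two arbitrary step-sizes]\label{thm:two}
Suppose that Assumptions \ref{as:prob}--\ref{as:slater} hold and that both models have memory. For all $c_p,c_d>0$, all $\rho\ge0$, and every power of two $N$,
\[
E_V(\bar x^N)\le CN^{-(1+\nu)/16},\qquad\|A\bar x^N-b\|\le\frac{2c_dV}N .
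\]
The constant $C$ depends only on $c_p,c_d,\rho,\beta,D,R,\Omega$ and $V$.
\end{theorem}
\begin{proof} See Appendix \ref{app:two}. \end{proof}

We do not claim that this exponent is sharp. Theorem \ref{thm:sep} shows that for smooth $f$ it cannot be raised above $1/2$.

\subsection{Convergence of ABDA}

\begin{theorem}[Optimal order for all parameters]\label{thm:acc}
Suppose that Assumption \ref{as:prob} holds with $\nu=1$ and that the model in \eqref{abda} has memory. For all $c_0,c_p,c_d>0$, $V\ge0$ and $k\ge1$,
\[
E_V(z^{k+1})\le8000D^2\left[\Big(c_0+\frac{\beta^2}{c_0}\Big)\frac1{k^2}+\Big(c_p+\frac{\|A\|^4}{c_pc_d^2}\Big)\frac1k\right]+\frac{c_dV^2}{2k}.
\]
If $A=0$ and $b=0$, one may take $c_p=0$. Then $F(z^{k+1})-F^\star\le8000(c_0+\beta^2/c_0)D^2/k^2$ for every $c_0>0$.
\end{theorem}
\begin{proof} See Appendix \ref{app:acc}. \end{proof}

\begin{remark}
The values $c_0=\beta$, $c_p=\|A\|V/D$ and $c_d=\|A\|D/V$ give $O(\beta D^2/k^2+\|A\|DV/k)$. This is the rate of \cite{chen}, which is optimal for first-order methods in high dimension \cite{ouyang}. Any other positive values change only the two coefficients. Adaptive methods also reach the optimal order without knowing $\beta$ or $\|A\|$ \cite{lanli}. Theorem \ref{thm:acc} shows that $O(\log k)$ cuts suffice for this with no adaptation of the step-sizes.
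\end{remark}

\section{Lower Bounds}\label{sec:lower}

The bounds below hold on the convex hull of the iterates. They therefore cover the last iterate, the best iterate, and every average. The dimension of the instances grows with the number of iterations, and we have not optimized the absolute constants.

\begin{theorem}[Tightness for the primal step]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\nu\in[0,1]$ and $\beta,D,c_p,\eps>0$. Let $N$ be a positive integer such that either
\begin{enumerate}[(a)]
\item $\eps\le c_pD^2/1024$ and $N\le c\,(c_p+\beta_\eps^2/c_p)D^2/\eps$, or
\item $N\le c\,\beta_\eps D^2/\eps$.
\end{enumerate}
Then there are a problem satisfying Assumption \ref{as:prob}, with $A=0$ and $b=0$, and a starting point for which \eqref{primal} with the full cutting-plane model gives
\[
F(x)-F^\star\ge\eps\qquad\text{for all }x\in\operatorname{conv}\{x^1,\dots,x^N\}.
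\]
The same holds for a sliding window of at least $\beta_\eps/c_p$ most recent cuts.
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

Part (a) and Remark \ref{rem:one} prove \eqref{tight}. A single cut with $c_p=\beta_\eps$ already has complexity $O(\beta_\eps D^2/\eps)$, by \eqref{holder} and \eqref{gap}. Part (b) shows that the full model does not improve this order for any $c_p$, even one that depends on $\eps$.

\begin{remark}\label{rem:diam}
Let $\nu=1$ and $\beta/c_p\ge2^{30}$. The instance for part (a) has $\beta\|x^1-x^\star\|^2\le2^{31}\eps$, whatever $D$ is. As $D$ grows, the error stays above a fixed fraction of $\beta\|x^1-x^\star\|^2$ for arbitrarily many iterations. Hence, for large steps, no dimension-free rate holds with the initial distance in place of $D$.
\end{remark}

\begin{theorem}[Loss of the $O(1/k)$ rate]\label{thm:sep}
There is an absolute constant $C$ with the following property. Let $c_p=c_d=1$, $\rho\in[0,160^{-2}]$ and $N\ge1$. There are a problem and a feasible starting point, satisfying Assumptions \ref{as:prob}--\ref{as:slater} with $v^1=0$, $\nu=\sigma=1$ and $\beta,D,R,\Omega,\|A\|\le C$, for which \eqref{primal}--\eqref{dual} with full cutting-plane models on both sides gives
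\[
E_1(x)\ge\frac1{C\sqrt N}\qquad\text{for all }x\in\operatorname{conv}\{x^1,\dots,x^N\}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:sep}. \end{proof}

\begin{remark}
The dual cut of a feasible starting point is the constant $F(x^1)$. The dual model here is therefore the Polyak cutting-plane model of \cite{zlw} with that upper bound. For $\rho=160^{-2}$, BMM-P and ABDA have error $O(1/N)$ uniformly on the same instances.
\end{remark}

\section{Conclusion}\label{sec:end}

On a bounded domain, logarithmically many cuts make BDA and BMM converge for all step-sizes, without strong convexity or smoothness. The cost of an arbitrary primal step is given exactly by \eqref{tight}, and making both steps large can worsen the order of convergence. For smooth objectives, ABDA keeps the freedom in the parameters and attains the optimal order. Our upper bounds assume exact subproblem solutions and do not cover sliding windows of fixed length. For smooth problems with two arbitrary step-sizes, the exact exponent of BDA and BMM remains open between $1/8$ and $1/2$.

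\appendix

\section{Proof for assisting lemmas}

Put $a^k=L_\rho(x^{k+1},v^k)-\delta^k$ and $d^k=\hat q^k(v^{k+1})$. The point $x^{k+1}$ solves \eqref{primal} with $\ell^k$ in place of $\hat f^k$. Hence, for all $u\in X$,
\begin{equation}\label{P}
\begin{aligned}
a^k+s_p^k+\tfrac\rho2\|A(u-x^{k+1})\|^2\le{}&\ell^k(u)+h(u)+\ip{v^k}{r(u)}+\tfrac\rho2\|r(u)\|^2\\
&+\tfrac{c_p}2\big(\|u-x^k\|^2-\|u-x^{k+1}\|^2\big).
\end{aligned}
\end{equation}
Since $T^k(v)=d^k+c_d\ip{v^{k+1}-v^k}{v-v^{k+1}}$, we have, for all $v$,
\begin{equation}\label{D}
T^k(v)+s_d^k=d^k+\tfrac{c_d}2\big(\|v-v^k\|^2-\|v-v^{k+1}\|^2\big).
\end{equation}
Finally, the dual model contains the newest cut, so
\begin{equation}\label{link}
d^k\le a^k+\delta^k+\ip{v^{k+1}-v^k}{r(x^{k+1})}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:bounded}}\label{app:bounded}

By \eqref{recover}, $v^k\in\mathcal V$ and $\|v^{k+1}-v^k\|\le R/c_d$. The case $\mathcal V=\{0\}$ is immediate. Assume $\mathcal V\ne\{0\}$, so that $\sigma\le R$.

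Let $\phi$ be $F$ or $\ell_B+h$. Then $F-\beta D^{1+\nu}\le\phi\le F$ on $X$, so the oscillation of $\phi$ on $X$ is at most $\Omega$. The convex function $y\mapsto\inf\{\phi(x):r(x)=y\}$ is finite near $0$ in $\mathcal V$. It therefore has a subgradient $-v\in\mathcal V$ at $0$, and
\[
\phi(x)+\ip v{r(x)}\ge\min\{\phi(u):r(u)=0\}\qquad(x\in X).
\]
Thus $v$ is a multiplier. If $v\ne0$, choosing $r(x)=-\sigma v/\|v\|$ gives $\|v\|\le\Omega/\sigma\le V_0$.

Suppose that $\|v^k\|\ge V_0$, and take $u\in X$ with $r(u)=-\sigma v^k/\|v^k\|$. By \eqref{P}, \eqref{link} and $F(u)+\delta^k\le F^\star+\Omega$,
\[
d^k\le F^\star+\sigma V_0-\sigma\|v^k\|\le F^\star .
\]
Since $T^k(v^\star)\ge F^\star$, \eqref{D} gives $\|v^{k+1}-v^\star\|\le\|v^k-v^\star\|$. If instead $\|v^k\|<V_0$, then $\|v^{k+1}-v^\star\|\le2V_0+R/c_d\le3V_0$. By induction, $\|v^k-v^\star\|\le\|v^1\|+3V_0$ for all $k$, and so $\|v^k\|\le V$.

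\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

If $r(u)=0$, then $A(u-x^{k+1})=-r(x^{k+1})$. Combining \eqref{P}--\eqref{link} bounds $T^k(v)-\ell^k(u)-h(u)$ by $\xi^k$ plus the two differences of squared distances in \eqref{P} and \eqref{D}. Their sum over $B$ telescopes and is at most $\Gamma$. This proves \eqref{basic}.

Take $B=I_N$ and $u=x^\star$. We have $\ell_B(x^\star)+h(x^\star)\le F^\star$, and $T_B(v)\ge L_0(\bar x^N,v)$ by \eqref{recover}. Maximizing over $\|v\|\le V$ gives \eqref{gap}.

\subsection{Proof of Lemma \ref{lem:memory}}\label{app:memory}

Write $S=\sum_{k\in I_N}s^k$ and $e=e(I_{N/2})$. If $e\ge NG$, then $S\le NG\le\sqrt{NGe}$. Otherwise, let $w$ be the largest power of two with $w\le N/2$ and $w^2e\le NG$. Divide $I_N$ into consecutive blocks $B_1,\dots,B_{N/w}$ of length $w$, and put $B_0=I_{N/2}$. Then $B_i\subseteq B_{i-1}^+$, and summing \eqref{chain} gives
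\[
S\le NG/w+we .
\]
Here $we\le\sqrt{NGe}$. If $w=N/2$, then $NG/w=2G$. If not, then $4w^2e>NG$, so $NG/w<2\sqrt{NGe}$.

\section{Proof for BDA, BMM, and ABDA}

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

In each case we define $s^k\in[0,\Gamma]$ and $e(B)\ge0$ such that \eqref{chain} holds with $G=\Gamma$, and
\begin{equation}\label{twofacts}
\xi^k\le\tau s^k+\eps/2,\qquad e(I_N)\le\Delta_N .
\end{equation}

\emph{Case (a).} Let $s^k=s_p^k$. Let $u_B$ minimize $\ell_B+h$ subject to $r(x)=0$, and put $e(B)=F^\star-\ell_B(u_B)-h(u_B)\ge0$. Since $v^{k+1}-v^k=r(x^{k+1})/c_d$ and $c_d\ge1/\rho$, the second bracket in $\xi^k$ is nonpositive. Thus $\xi^k\le\delta^k-s^k$, and \eqref{holder} gives the first part of \eqref{twofacts}. The second follows from \eqref{basic} with $u=u_{I_N}$ and $v=v^\star$.

For $k\in B^+$, memory gives
\[
T^k(v_B^\star)=L_\rho(x^{k+1},v_B^\star)\ge\delta^k+(\ell_B+h)(x^{k+1})+\ip{v_B^\star}{r(x^{k+1})}\ge\delta^k+F^\star-e(B).
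\]
Apply \eqref{basic} on $B'\subseteq B^+$ with $u=u_{B'}$ and $v=v_B^\star$. This yields
\[
\sum_{k\in B'}\delta^k+|B'|\big(e(B')-e(B)\big)\le\Gamma+\sum_{k\in B'}(\delta^k-s^k).
\]
The model errors cancel, and \eqref{chain} follows.

\emph{Case (b).} Let $s^k=s_d^k$ and $e(B)=\max_{\|v\|\le V}T_B(v)-F^\star$. This is nonnegative because $T_B(v^\star)\ge F^\star$. The first bracket in $\xi^k$ is nonpositive. The second is at most $\|v^{k+1}-v^k\|^2/(2\rho)$ if $\rho>0$, and is always at most
\[
R\|v^{k+1}-v^k\|\le\frac{R^2}{2\eps}\|v^{k+1}-v^k\|^2+\frac\eps2 .
\]
Together with \eqref{basic} at $u=x^\star$, this proves \eqref{twofacts}.

For $k\in B^+$, memory gives $d^k\le T_B(v^{k+1})\le F^\star+e(B)$. Summing \eqref{D} over $B'$, at the maximizer that defines $e(B')$, proves \eqref{chain}. This step uses only dual memory and Lemma \ref{lem:bounded}.

\emph{The recursion.} Put $K=10(1+\tau^2)\Gamma$. We have $\Delta_1\le(1+\tau)\Gamma+\eps/2\le2K+\eps$. For $N\ge2$, Lemma \ref{lem:memory} and \eqref{twofacts} give
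\[
\Delta_N\le\frac{(1+2\tau)\Gamma}N+3\tau\sqrt{\frac{\Gamma\Delta_{N/2}}N}+\frac\eps2
\le\frac{\Delta_{N/2}}4+\frac{(1+2\tau+9\tau^2)\Gamma}N+\frac\eps2 .
\]
The middle term on the right is at most $K/N$. Induction gives $\Delta_N\le2K/N+\eps$, and \eqref{gap} completes the proof.

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

By \eqref{recover}, $r(\bar x^N)=c_d(v^{2N}-v^N)/N$, which proves the feasibility bound. Below, implied constants depend only on the listed quantities. Since $E_V$ is bounded on $X$, we may assume $N\ge2$.

The dual quantities of case (b) above still satisfy \eqref{chain}, and $e(B)\le\Omega+\rho R^2/2+VR$. Lemma \ref{lem:memory} gives $\sum_{k\in I_N}s_d^k=O(N^{1/2})$. Write $\mathcal L(J)=\sum_{k\in J}\|v^{k+1}-v^k\|$. By the Cauchy--Schwarz inequality,
\[
\mathcal L(I_{N/2}\cup I_N)=O(N^{3/4}).
\]

Let $\bar v_B$ be the average of $v^k$ over $B$, and put
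\[
\chi(B)=\min_{x\in X}\ \ell_B(x)+h(x)+\ip{\bar v_B}{r(x)}+\tfrac\rho2\|r(x)\|^2 .
\]
Then $|\chi(B)-F^\star|=O(1)$. For $k\in B^+$, primal memory gives $a^k\ge\chi(B)-R\,\mathcal L(B\cup B^+)$. Summing \eqref{P} over $B^+$, at the minimizer that defines $\chi(B^+)$, gives
\[
\sum_{k\in B^+}s_p^k\le\Gamma+|B|\big(\chi(B^+)-\chi(B)\big)+|B|R\,\mathcal L(B\cup B^+).
\]
Let $w$ be the largest power of two not exceeding $N^{1/8}$, so that $w\le N/2$. Sum over the blocks $B^+$ of length $w$ that partition $I_N$. This gives
\[
\sum_{k\in I_N}s_p^k=O(N/w+w+wN^{3/4})=O(N^{7/8}).
\]
By \eqref{holder} and Jensen's inequality, the average of $\delta^k$ over $I_N$ is $O(N^{-(1+\nu)/16})$. Since $\xi^k\le\delta^k+R\|v^{k+1}-v^k\|$, the result follows from \eqref{gap}.

\subsection{Proof of Theorem \ref{thm:acc}}\label{app:acc}

In this proof, put $\gamma_k=k/c_d$, $\kappa=\|A\|^2/c_d$, and
\begin{gather*}
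\Phi_k=F(z^k)-F^\star+\tfrac{\gamma_{k-1}}2\|r(z^k)\|^2,\\
a^k=(\hat f^k+h)(x^{k+1})-F^\star,\qquad s^k=\tfrac{c^k}2\|x^{k+1}-x^k\|^2 .
\end{gather*}

\emph{One iteration.} The function $f+\frac{\gamma_k}2\|r\|^2$ is $(\beta+k\kappa)$-smooth on $X$. Its linearization at $y^k$ is $C^k-\frac{\gamma_k}2\|r(y^k)\|^2$. Also, $z^{k+1}-y^k=\alpha_k(x^{k+1}-x^k)$. Using convexity of $h$, $C^k\le\hat f^k$, and $C^k(z^k)\le f(z^k)+\gamma_k\ip{r(y^k)}{r(z^k)}$, we obtain
\begin{align*}
\Phi_{k+1}\le{}&(1-\alpha_k)(F(z^k)-F^\star)+\alpha_ka^k+\tfrac12(\beta+k\kappa)\alpha_k^2\|x^{k+1}-x^k\|^2\\
&+(1-\alpha_k)\gamma_k\ip{r(y^k)}{r(z^k)}-\tfrac{\gamma_k}2\|r(y^k)\|^2 .
\end{align*}
The last line is at most $\frac12(1-\alpha_k)^2\gamma_k\|r(z^k)\|^2$, and $(1-\alpha_k)\gamma_k\le\gamma_{k-1}$.

Let $W_k=(k-1)k(k+1)$ and $\theta_k=W_{k+1}-W_k=3k(k+1)$, so that $\alpha_k=\theta_k/W_{k+1}$. Fix a power of two $N$, and put
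\[
c=c_p+c_0/N,\qquad G=cD^2/2,\qquad\tau=3(\beta/N+\kappa)/c .
\]
For $k\in I_N$, multiplying the preceding inequality by $W_{k+1}$ gives
\begin{equation}\label{step}
W_{k+1}\Phi_{k+1}\le W_k\Phi_k+\theta_k(a^k+\tau s^k),\qquad3N^2\le\theta_k\le12N^2 .
\end{equation}

\emph{One block.} For $k\in I_N$ and $u\in X$, optimality of $x^{k+1}$ gives
\begin{equation}\label{P2}
a^k+s^k\le(\ell^k+h)(u)-F^\star+\tfrac c2\big(\|u-x^k\|^2-\|u-x^{k+1}\|^2\big).
\end{equation}
Every cut is at most $f(x^\star)$ at $x^\star$. Hence $e(B):=F^\star-\min_X(\ell_B+h)\ge0$. For $k\in B^+$, memory gives $a^k\ge-e(B)$. Summing \eqref{P2} over $B'$ at a minimizer of $\ell_{B'}+h$ therefore proves \eqref{chain}. Write $\eta_N=e(I_N)$ and $\eta_{1/2}=0$. Lemma \ref{lem:memory} (or $s^1\le G$ when $N=1$) and the AM--GM inequality give
\begin{equation}\label{move}
\begin{aligned}
\tau\sum_{k\in I_N}\theta_ks^k&\le24N^2\tau G+36N^2\tau\sqrt{NG\eta_{N/2}}\\
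&\le3(N/2)^3\eta_{N/2}+N^2G(24\tau+864\tau^2).
\end{aligned}
\end{equation}

Next use \eqref{P2} at $u=x^\star$. For nonnegative nondecreasing weights $\omega_j$, summation by parts gives
\begin{equation}\label{abel}
\sum_{j=N}^k\omega_ja^j\le\omega_kG\qquad(k\in I_N).
\end{equation}
At a minimizer of $\ell_{I_N}+h$, \eqref{P2} also gives $\sum_{k\in I_N}a^k\le G-N\eta_N$. Multiply this by $3N^2$ and add \eqref{abel} with $k=2N-1$ and $\omega_j=\theta_j-3N^2$. The result is
\begin{equation}\label{credit}
\sum_{k\in I_N}\theta_ka^k\le12N^2G-3N^3\eta_N .
\end{equation}

\emph{Telescoping.} The negative term in \eqref{credit} cancels the first term in the last line of \eqref{move} for the next block. Define
\[
\Psi_N=W_N\Phi_N+3(N/2)^3\eta_{N/2},\qquad Q_N=876N^2G(1+\tau^2).
\]
Then $\Psi_1=0$. Inequalities \eqref{step}, \eqref{move} and \eqref{credit} give $\Psi_{2N}\le\Psi_N+Q_N$. Using \eqref{abel} with $\omega_j=\theta_j$ in place of \eqref{credit} gives $W_{k+1}\Phi_{k+1}\le\Psi_N+Q_N$ for every $k\in I_N$.

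Let $K_0=c_0+\beta^2/c_0$ and $K_1=c_p+\kappa^2/c_p$, with $K_1=0$ if $\kappa=c_p=0$. The Cauchy--Schwarz inequality gives $c+(\beta/N+\kappa)^2/c\le K_0/N+K_1$. Thus $Q_N\le3942D^2(NK_0+N^2K_1)$. Sum over the powers of two up to $N\le k$ and use $W_{k+1}\ge k^3$. This gives
\[
\Phi_{k+1}\le7884D^2\big(K_0/k^2+K_1/k\big).
\]
Finally, $V\|r\|\le\frac{\gamma_k}2\|r\|^2+\frac{V^2}{2\gamma_k}$, so $E_V(z^{k+1})\le\Phi_{k+1}+c_dV^2/(2k)$.

\section{Proof for the lower bounds}

In this appendix the iterates are numbered from $0$.

\subsection{Three building blocks}

The first is a form of smooth convex interpolation \cite{taylor}.

\begin{lemma}\label{lem:smooth}
Let $P_j$ be finitely many affine functions with $\|\nabla P_j\|\le G$, and let $\mu>0$. There is a convex, $G$-Lipschitz, $(2G^2/\mu)$-smooth function $f$ with
\[
\max_jP_j\le f\le\max_jP_j+\mu/4 .
\]
Moreover, if $P_j(x)\ge P_i(x)+\mu$ for all $i\ne j$, then the linearization of $f$ at $x$ is $P_j$.
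\end{lemma}
\begin{proof}
Put $L=2G^2/\mu$ and
\[
f(x)=\min_y\max_j\Big\{P_j(y)+\tfrac1{2L}\|\nabla P_j\|^2+\tfrac L2\|x-y\|^2\Big\}.
\]
This Moreau envelope is convex, $G$-Lipschitz and $L$-smooth. By the minimax theorem, $f(x)$ is the maximum over probability vectors $\lambda$ of $\sum_i\lambda_iP_i(x)+\operatorname{Var}_\lambda/(2L)$, where
\[
\operatorname{Var}_\lambda=\sum_i\lambda_i\|\nabla P_i\|^2-\Big\|\sum_i\lambda_i\nabla P_i\Big\|^2\in[0,G^2].
\]
This gives the two bounds. Also, $\operatorname{Var}_\lambda\le\sum_i\lambda_i\|\nabla P_i-\nabla P_j\|^2\le2L\mu(1-\lambda_j)$. Under the margin condition it follows that $f(x)=P_j(x)$. Since $f\ge P_j$, the gradients agree at $x$.
\end{proof}

The second is a chain of affine functions. In $\R^K$, let $u_0=0$ and $u_l=e_1+\dots+e_l$. Let $Q_l(v)=v_l-(v_{l-1}+1)/2$ for $1\le l\le K$, with the convention $v_0=1$. Direct computation gives $\|\nabla Q_l\|\le2$ and
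\begin{equation}\label{Q}
Q_i(u_{l-1})=\begin{cases}0,&i<l,\\-1,&i=l,\\-1/2,&i>l,\end{cases}
\qquad\qquad e_l=\sum_{i=1}^l2^{i-l}\nabla Q_i .
\end{equation}

The third is the main construction. It is a proximal trajectory that stays in a ball while the model value rises very slowly. Its steps are chosen so that their Gram matrix is a graph Laplacian.

\begin{lemma}\label{lem:walk}
Let $p\ge1$, $w\ge4p$ and $M\ge w$ be integers, and put $\gamma=1/(4w)$. Suppose that $\{1,\dots,M\}$ is divided into groups of consecutive indices, with weights $\omega_j\ge1/p$ that sum to one in each group. Then there are points $y^0=0,y^1,\dots,y^{M+1}\in\R^{M+1}$ with $\|y^k\|^2\le2w$, and affine functions $U_0,\dots,U_M$ with $\|\nabla U_j\|\le2p+1$, such that:
\begin{enumerate}[(i)]
\item For $j\le k\le M$, we have $U_j(y^{k+1})\le k\gamma$, with equality if $j>k-2p$. The vector $y^k-y^{k+1}$ is a convex combination of the $\nabla U_j$ with $k-2p<j\le k$.
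\item $U_j(y^i)\le j\gamma+1$ for $i\ne j$, and $0\le U_0(y^0)\le1$.
\item $(j-1)\gamma+1/(8\omega_j)\le U_j(y^j)\le j\gamma+1/\omega_j$ for $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Matrices are indexed by $0,\dots,M$. Let $\pi(k)$ be the index just before the group containing $k$. Define the rows of $\Lambda$ by $\Lambda_0=e_0$ and
\[
\Lambda_k=\Big(1-\sum_{\pi(k)<j\le k}\omega_j\Big)\Lambda_{\pi(k)}+\sum_{\pi(k)<j\le k}\omega_je_j .
\]
Groups have at most $p$ elements, and the last row of each group is supported on that group. Hence $\Lambda_k$ is a probability vector supported in $(k-2p,k]$. The matrix $\Lambda$ is lower triangular and invertible. Since $\Lambda_j-\Lambda_{j-1}=\omega_j(e_j-\Lambda_{\pi(j)})$, for any array $a$ we have
\begin{equation}\label{inverse}
(\Lambda^{-1}a)_0=a_0,\qquad(\Lambda^{-1}a)_j=(a_j-a_{j-1})/\omega_j+a_{\pi(j)}\quad(j\ge1).
\end{equation}

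Let $Z_{jt}=1$ if $|j-t|\le w$, and $Z_{jt}=0$ otherwise. Put $H=\gamma Z\Lambda^T$ and $W=\Lambda H$, so that $W$ is symmetric. The entries of $H$ and $W$ lie in $[0,\gamma]$. Since $2p\le w/2$, they equal $\gamma$ when the two indices differ by at most $w/2$, and vanish when the indices differ by at least $2w$. Thus all row sums of $H$ are at most $1$, and $d=W\mathbf1$ has entries in $[1/8,1]$.

The Laplacian $\operatorname{diag}(d)-W$ is positive semidefinite. It is therefore the Gram matrix of vectors $s_0,\dots,s_M\in\R^{M+1}$, and $\|s_k\|\le1$. Put $y^0=0$ and $y^{k+1}=y^k-s_k$. Then
\[
\|y^k\|^2=\sum_{t<k\le t'}W_{tt'}\le2w,
\]
because only rows with $k-2w<t<k$ contribute.

Define $g_j=(\Lambda^{-1}s)_j$ and $U_j(y)=j\gamma+\ip{g_j}{y-y^{j+1}}$. By \eqref{inverse}, $\|g_j\|\le2p+1$. Moreover,
\[
s_k=\sum_j\Lambda_{kj}g_j,\qquad\ip{g_j}{s_t}=(\Lambda^{-1})_{jt}d_t-H_{jt}.
\]
As $\Lambda^{-1}$ is lower triangular, for $k\ge j$ we obtain
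\[
U_j(y^{k+1})=j\gamma+\sum_{t=j+1}^kH_{jt}.
\]
This proves (i), and (ii) for $i>j$. For $i<j$,
\[
U_j(y^i)\le j\gamma+\sum_{t=i}^j(\Lambda^{-1})_{jt}d_t\le j\gamma+(\Lambda^{-1}d)_j=j\gamma+(H\mathbf1)_j\le j\gamma+1 .
\]
The second inequality holds because, by \eqref{inverse}, the only term that the sum can omit is $d_{\pi(j)}\ge0$. Finally, $U_0(y^0)=\|s_0\|^2$, and $U_j(y^j)=(j-1)\gamma+d_j/\omega_j$ for $j\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $\tau=\beta_\eps/c_p$. If $\tau<2^{30}$, take $f(x)=2\eps x/D$, let $h$ be the indicator of $[0,D]$, and start at $D$. Every model equals $f$, and $x^k\ge D/2$ for $k\le c_pD^2/(4\eps)$. This proves both parts for sufficiently small $c$.

Now let $\tau\ge2^{30}$, $p=\lfloor2^{-24}\tau\rfloor\ge64$ and $\mu=p/32$. We first construct instances with proximal parameter $1$, and then rescale them. The variables are $x=(y,a,z)$, with $a,z\in\R$. The function $h$ is the indicator of $\{x:\|x\|^2\le\varrho,\ a\ge0\}$, and $x^0=(0,1,0)$. The function $f$ comes from Lemma \ref{lem:smooth} with $G=3p$. Its pieces are $P_0,\dots,P_M$, specified below, together with
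\[
P'=3\mu(1-z),\qquad P''=2\mu .
\]

\emph{Instance for (a).} Let $w=\lfloor pc_pD^2/(256\eps)\rfloor\ge4p$, $M=p\lfloor w/16\rfloor\ge w$ and $\varrho=2w$. Apply Lemma \ref{lem:walk} with all weights equal to $1/p$. Put
\[
P_0=U_0(y)+pa,\qquad P_j=U_j(y)\ \ (j\ge1),\qquad x^k=(y^k,0,0)\ \ (k\ge1),\qquad x^\star=(0,0,1).
\]
We have $M\gamma+1\le p/64+1\le\mu$. By (ii) and (iii), $P_k(x^k)\ge4\mu$ and $P_j(x^k)\le\mu$ for $j\ne k$. Also, $P_j(x^\star)\le\mu$ for all $j$.

\emph{Instance for (b).} Let $M=\lfloor pc_pD^2/(128\eps)\rfloor-1$ and $\varrho=M+1$. For sufficiently small $c$, the hypothesis gives $M\ge N\ge1$. Using \eqref{Q} with $K=M$, put
\[
P_0=2pa,\qquad P_j=-pQ_j(y)\ \ (j\ge1),\qquad x^k=(u_{k-1},0,0)\ \ (k\ge1),\qquad x^\star=(u_M,0,1).
\]
At $x^k$, the piece $P_k$ exceeds every other piece by at least $p/2$. All of $P_0,\dots,P_M$ vanish at $x^\star$.

\emph{The trajectory.} In both instances, the cut at $x^k$ is $P_k$ for $0\le k\le M$. By Lemma \ref{lem:walk}(i) or by \eqref{Q}, there is a convex combination of pieces of $\max_{j\le k}P_j$, all active at $x^{k+1}$, whose $y$-gradient equals the $y$-component of $x^k-x^{k+1}$. In the second instance its weights are $2^{j-k}/p$ for $1\le j\le k$, with the remainder on $P_0$. Its derivative in $z$ is zero. Its derivative in $a$ is nonnegative, and is at least $1$ when $k=0$. Hence $x^{k+1}$ satisfies the optimality conditions of \eqref{primal}, and the method generates $x^0,\dots,x^M$.

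The first instance needs only the last $2p$ cuts. The second can be extended to sliding windows as follows. If $\eps\le c_pD^2/1024$, part (b) already follows from part (a), because $c_p+\beta_\eps^2/c_p\ge2\beta_\eps$. Otherwise $M+1\le8p\le\tau$, so a window of length at least $\tau$ discards no cut during these iterations.

At $x^\star$, the constant piece $P''$ exceeds the others by at least $\mu$. Thus $\nabla f(x^\star)=0$ and $F^\star=2\mu$. All iterates have $z=0$, where $f\ge P'=3\mu$. The error on their convex hull is therefore at least $\mu$.

\emph{Scaling.} The function $f$ is $576p$-smooth and $3p$-Lipschitz. Its gradient is thus $\nu$-H\"older with constant $576p$ for every $\nu\in[0,1]$. Let $t^2=32\eps/(c_pp)$, and replace $F(x)$ by $c_pt^2F(x/t)$. With proximal parameter $c_p$, the iterates become $tx^k$, and the error is at least $c_pt^2\mu=\eps$. The squared diameter is at most $4\varrho t^2\le D^2$. The H\"older constant is at most
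\[
576\,p\,c_pt^{1-\nu}\le2^{12}(p/\tau)^{(1+\nu)/2}\beta\le\beta .
\]
In the first instance, $M\ge pw/32\ge2^{-14}p^2c_pD^2/\eps$ and $p\ge2^{-25}\tau$. Hence $M\ge N$ for sufficiently small $c$, which completes the proof. In that instance the squared initial distance is $2t^2\le2^{31}\eps/\beta_\eps$, as used in Remark \ref{rem:diam}.

\subsection{Proof of Theorem \ref{thm:sep}}\label{app:sep}

The multiplier will move $w$ times. Before each move, the primal iterates spend at least $w$ steps on the trajectory of Lemma \ref{lem:walk}. During that time their dual cuts are too loose to change the multiplier.

\emph{The function $f$.} Let $p=2400$ and $w=\max\{4p,\lceil\sqrt N\rceil\}$. A \emph{round} consists of $\lceil w/p\rceil$ groups of $p$ weights $1/p$, followed by one group with $2300$ weights $1/p$ and a last weight $1/24$. Its length $J$ lies in $[w,2w]$. Apply Lemma \ref{lem:walk} with $w$ rounds, so that $M=wJ$. Round $i$ is $\{(i-1)J+1,\dots,iJ\}$, and round $0$ is $\{0\}$. Put $\kappa=J\gamma\le1/2$.

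The variables are $x=(y,\lambda,a)$. The set $X$ is defined by
\[
\|y\|^2\le2w,\qquad\lambda=(\lambda_0,\dots,\lambda_{w+1})\text{ in the unit simplex},\qquad a\in\R^w,\ \|a\|^2\le w .
\]
For $j$ in round $i$, let
\[
P_j(x)=U_j(y)-i\kappa-1+(1+\kappa)\lambda_i+\lambda_{i+1},
\]
and add $3\lambda_0$ to $P_0$. Obtain $f\ge0$ from Lemma \ref{lem:smooth}, using these pieces and the zero function, with $G=3p$ and $\mu=1$.

For $k$ in round $l$, let $x^k=(y^k,e_l,0)$. If $l\ge1$ and $j$ is in round $i$, then
\begin{equation}\label{gate}
P_j(x^k)=U_j(y^k)-(l-1)\kappa\ \text{ if }i\in\{l-1,l\},\qquad P_j(x^k)\le0\ \text{ otherwise}.
\end{equation}
The second statement uses Lemma \ref{lem:walk}(ii) and $j\gamma\le i\kappa$. It follows that $P_j(x^k)\le2$ for $j\ne k$, while
\[
1/(8\omega_k)\le P_k(x^k)\le1+1/\omega_k .
\]
At $x^0$ we have $3\le P_0\le5$, and all other pieces are nonpositive. Hence the cut at $x^k$ is $P_k$ for every $k\le M$. The values $\varphi_l=f(x^{lJ})$, $0\le l\le w$, lie in $[3,25]$. At all other iterates, $f(x^k)\ge300$. Put $\varphi_{w+1}=0$.

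\emph{The constraint and $h$.} Using \eqref{Q} with $K=w$, define affine functions on $\R^w$ by
\[
q_0=0,\qquad q_l=160Q_l\ \ (1\le l\le w),\qquad q_{w+1}=-80 .
\]
Let $r_l=\nabla q_l$, so that $\|r_l\|\le320$. Set $r(x)=\sum_l\lambda_lr_l+a$ and, on $X$,
\[
h(x)=\sum_l\lambda_l\Big(q_l(0)-\varphi_l-\tfrac\rho2\|r_l\|^2\Big)+2\sqrt w\,\|a\| .
\]
The point $x^0$ is feasible. For $k$ in round $l$,
\begin{equation}\label{dualcuts}
L_\rho(x^k,v)=q_l(v)+f(x^k)-\varphi_l .
\end{equation}

\emph{The trajectory.} We show by induction that the method generates $x^k$ and $v^k=u_{\lfloor k/J\rfloor}$. Let $k+1$ be in round $l$, so that $v^k=u_{l-1}$.

The indices $j\ge0$ in $(k-2p,k]$ belong to rounds $l-1$ and $l$. By \eqref{gate} and Lemma \ref{lem:walk}(i), their pieces equal $k\gamma-(l-1)\kappa\ge0$ at $x^{k+1}$, and are active in the model there. Take the convex combination supplied by Lemma \ref{lem:walk}(i). We check the optimality conditions of \eqref{primal} at $x^{k+1}$ in each variable.
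\begin{itemize}
\item In $y$, the gradient of this combination cancels that of the proximal term.
\item In $a$, we have $\|v^k+\rho r_l\|\le\sqrt w+1\le2\sqrt w$, so $a=0$ is optimal.
\item The derivative in $\lambda_i$ differs from $q_i(u_{l-1})$ by at most $5+25+2+4+1<40$. The five terms bound the contributions of the pieces, $\varphi_i$, $\frac\rho2\|r_i\|^2$, $\rho\ip{r_l}{r_i}$ and the proximal term. By \eqref{Q}, $q_l(u_{l-1})=-160$ and $q_i(u_{l-1})\ge-80$ for $i\ne l$. The derivative is therefore smallest at $i=l$, so $\lambda=e_l$ is optimal.
\end{itemize}
Thus the primal step gives $x^{k+1}$.

Suppose that $k+1<lJ$. By \eqref{dualcuts}, the dual cuts collected in round $l$ are at least $q_l+275$. All collected cuts are therefore nonnegative at $u_{l-1}$. The model is everywhere at most $q_0=0$, so $u_{l-1}$ maximizes it and the multiplier does not move.

If $k+1=lJ$, the dual model is $\min_{0\le i\le l}q_i$. All of these functions vanish at $u_l$. By \eqref{Q}, $u_l-u_{l-1}$ is a convex combination of $r_0=0,r_1,\dots,r_l$. Hence $v^{k+1}=u_l$, which completes the induction.

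\emph{The error.} Let $x\in\operatorname{conv}\{x^0,\dots,x^M\}$. Then $a=0$ and $\lambda_{w+1}=0$. Since $q_l(u_w)=0$ for $l\le w$ and $f\ge0$,
\[
F(x)+\sqrt w\,\|r(x)\|\ge L_0(x,u_w)\ge-27 .
\]
The point $(0,e_{w+1},0)$ is feasible, and every piece is at most $1$ there. Hence $F^\star\le-78$ and $E_{\sqrt w}(x)\ge1$.

\emph{Scaling.} Replace $F(x)$ by $F(\sqrt w\,x)/w$, keeping $A$, $b=0$, $\rho$, $c_p$ and $c_d$. All iterates are divided by $\sqrt w$. The error bound becomes $E_1\ge1/w$, and it covers $M+1>w^2\ge N$ iterates. The new instance has $\beta=18p^2$, $\|A\|\le241$, $D\le4$, $R\le5$ and $\Omega=O(1)$. Taking $\lambda=e_0$ and varying $a$ shows that Assumption \ref{as:slater} holds with $\sigma=1$. Since $w\le9600\sqrt N$, the theorem follows.

\end{document}
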